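\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bsy}[1]{\boldsymbol{#1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\bsy{\epsilon}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{The Optimal Correlation Lower Bound for\\ Simultaneous Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous orthogonal matching pursuit (SOMP) estimates the common support of several sparse signals by repeatedly selecting the atom most correlated with a residual. Its analysis requires a lower bound on the largest correlation reached by a correct atom. Under the restricted isometry property with constant $\delta$, the bound of Determe, Louveaux, Jacques and Horlin loses a factor $1+\delta\sqrt{d}$, where $d$ correct atoms remain to be found. This paper determines the exact worst-case correlation for every signal, as the value of a semidefinite program. It then gives an explicit bound that uses only the row norms and the rank of the signal. The explicit bound is exact for every signal in orthogonal matching pursuit. For SOMP, it is the best bound based on these data up to an absolute factor in $\delta$, and exactly the best when the row norms have suitable multiplicities. In particular, in the inequality used by noisy analyses of SOMP, the support size can be replaced by the rank, and the resulting constant is optimal.
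\end{abstract}

\section{Introduction}\label{sec:intro}

Compressive sensing \cite{foucart} deals with the reconstruction of sparse signals from few linear measurements. When several signals share a support, a standard greedy method for finding it is simultaneous orthogonal matching pursuit (SOMP) \cite{tropp}. This paper determines how small the selection metric of SOMP can be on the correct atoms, a question previously studied in \cite{determe}.

\subsection{Signal model}

We work with the multiple measurement vector (MMV) model
\[
\bsy{Y}=\bsy{\Phi}\bsy{X},\qquad \bsy{\Phi}\in\R^{m\times n},\quad \bsy{X}\in\R^{n\times K}.
\]
The columns $\bsy{\phi}_j$ of $\bsy{\Phi}$ are the \emph{atoms}. The support $\cS\subseteq[n]:=\{1,\dots,n\}$ indexes the nonzero rows of $\bsy{X}$, and the corresponding atoms are called \emph{correct}. The restricted isometry constant (RIC) $\delta_s$ is the least $\delta$ for which
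\[
(1-\delta)\|\bsy{u}\|_2^2\le\|\bsy{\Phi}\bsy{u}\|_2^2\le(1+\delta)\|\bsy{u}\|_2^2
\]
whenever $\bsy{u}$ has at most $s$ nonzero entries. The restricted isometry property (RIP) of order $s$ means that $\delta_s<1$.

\medskip
\textit{Conventions:} Subscript sets select columns and superscript sets select rows. The rows of matrices named $\bsy{W},\bsy{C},\bsy{V},\bsy{Z}$ are written as column vectors $\bsy{w}_j,\bsy{c}_j,\bsy{v}_j,\bsy{z}_j$. Throughout, $1\le p\le\infty$ and $1/p+1/q=1$. We put $\|\bsy{C}\|_{\infty,p}:=\max_j\|\bsy{c}_j\|_p$, so that $\|\cdot\|_{\infty,1}$ is the operator norm $\|\cdot\|_{\infty\to\infty}$ used in \cite{determe}. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{2\to2}$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$. The symbol $\preceq$ is the semidefinite order, $\bsy{M}^+$ is the pseudoinverse of $\bsy{M}$, $\eps_g$ is the $g$th canonical basis vector, and $x_+:=\max\{x,0\}$.

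\subsection{Orthogonal matching pursuit algorithms}

The algorithm $p$-SOMP starts from $\cS_0=\emptyset$ and repeats the following steps for $t=0,1,\dots$
\begin{enumerate}
\item Form the residual $\bsy{R}^{(t)}=(\bsy{I}-\bsy{P}^{(t)})\bsy{Y}$, where $\bsy{P}^{(t)}$ is the orthogonal projector onto the range of $\bsy{\Phi}_{\cS_t}$.
\item Choose $j_t\in[n]$ maximizing the metric $\|(\bsy{R}^{(t)})^\T\bsy{\phi}_j\|_p$, and set $\cS_{t+1}=\cS_t\cup\{j_t\}$.
\end{enumerate}
As in \cite{determe}, SOMP means $1$-SOMP. For $K=1$, all these variants are orthogonal matching pursuit (OMP). The quantity to be bounded is
\[
\tau_p^{(t)}:=\|\bsy{\Phi}_{\cS}^\T\bsy{R}^{(t)}\|_{\infty,p}=\max_{j\in\cS}\|(\bsy{R}^{(t)})^\T\bsy{\phi}_j\|_p .
\]
The part of the signal that remains to be found is described by
\[
\cJ_t:=\cS\setminus\cS_t,\qquad d:=|\cJ_t|,\qquad \bsy{W}:=\bsy{X}^{\cJ_t}\in\R^{d\times K}.
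\]
We fix $\delta\in(0,1)$. Our only hypothesis is
\begin{equation}\label{eq:H}
d\ge1\qquad\text{and}\qquad \delta_{|\cS\cup\cS_t|}\le\delta .
\end{equation}
It allows earlier selections to be incorrect. When $\cS_t\subsetneq\cS$, it is the hypothesis of \cite{determe}, and $d=|\cS|-t$.

\subsection{Contribution and its connection with the noisy case}\label{sec:noisy}

The main theorem of Determe \textit{et al.} \cite{determe} states that, if $\cS_t\subsetneq\cS$, then
\begin{equation}\label{eq:old1}
\tau_1^{(t)}\ge\frac{1-\delta^2}{1+\delta\sqrt d}\,\|\bsy{W}\|_{\infty,1}.
\end{equation}
We improve it in three steps. Theorem~\ref{thm:exact} gives the largest function of $\bsy{W}$ and $\delta$ that can stand on the right-hand side. Theorem~\ref{thm:explicit} gives an explicit bound, never smaller than \eqref{eq:old1}, in terms of the row norms and the rank of $\bsy{W}$. Theorem~\ref{thm:optimal} establishes the optimality properties of the explicit bound.

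Noisy analyses use such bounds in a form that holds at all iterations at once:
\begin{equation}\label{eq:psi}
\tau_1^{(t)}\ge\psi\,\min_{j\in\cS}\sum_{k=1}^K|X_{j,k}|\qquad\text{whenever }\cS_t\subsetneq\cS.
\end{equation}
The constant $\psi$ enters the exponent of the bound on the failure probability under Gaussian noise in \cite{determeNoise}. Lemma~2 of that paper takes it from \eqref{eq:old1}. Corollary~\ref{cor:psi} below makes the replacement
\[
\psi=\frac{1-\delta^2}{1+\delta\sqrt{|\cS|}}\qquad\longrightarrow\qquad\psi=\frac{1-\delta^2}{1+\delta\sqrt{\rank\bsy{X}}}
\]
and shows that the new constant is optimal. Since $\rank\bsy{X}\le\min\{K,|\cS|\}$, it does not deteriorate with the support size when $K$ and $\delta$ are fixed. Our lower bounds do not depend on how $\cS_t$ was chosen, so they apply to the noiseless part of a residual whose atoms were selected from noisy data.

\subsection{Outline \& related work overview}

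Section~\ref{sec:contrib} contains the new results and their proofs. Section~\ref{sec:related} recovers \eqref{eq:old1} and the Frobenius-norm bound of \cite{cai,wang} as special cases, and discusses the signal-dependent estimates known for OMP \cite{davenport,zhang,wenSignal}. Section~\ref{sec:compare} compares the bounds on four signal patterns. On one of them, the explicit bound exceeds all these earlier estimates by an unbounded factor.

\section{Contribution}\label{sec:contrib}

Let $\cA_\delta$ be the set of symmetric $d\times d$ matrices $\bsy{A}$ with $\|\bsy{A}-\bsy{I}\|_{2\to2}\le\delta$. We need two known lemmas, whose short proofs are included. The first is the reduction used in \cite{cai,determe}. The second is a matrix form of Krein's extension theorem \cite{krein}; see also \cite{dkw}.

\begin{lem}\label{lem:reduction}
Under \eqref{eq:H}, the matrix $\bsy{A}:=\bsy{\Phi}_{\cJ_t}^\T(\bsy{I}-\bsy{P}^{(t)})\bsy{\Phi}_{\cJ_t}$ belongs to $\cA_\delta$, and $\tau_p^{(t)}=\|\bsy{A}\bsy{W}\|_{\infty,p}$.
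\end{lem}
\begin{proof}
We have $\bsy{u}^\T\bsy{A}\bsy{u}=\min_{\bsy{z}}\|\bsy{\Phi}_{\cJ_t}\bsy{u}-\bsy{\Phi}_{\cS_t}\bsy{z}\|_2^2$. By the RIP, this is at least $(1-\delta)\|\bsy{u}\|_2^2$. Taking $\bsy{z}=\bsy{0}$ shows that it is at most $(1+\delta)\|\bsy{u}\|_2^2$. Finally, $\bsy{R}^{(t)}=(\bsy{I}-\bsy{P}^{(t)})\bsy{\Phi}_{\cJ_t}\bsy{W}$, and the atoms indexed by $\cS_t$ are orthogonal to this residual.
\end{proof}

\begin{lem}\label{lem:krein}
Let $\bsy{U},\bsy{V}\in\R^{d\times K}$ and $\eta>0$. If $\bsy{U}^\T\bsy{V}$ is symmetric and $\bsy{V}^\T\bsy{V}\preceq\eta^2\bsy{U}^\T\bsy{U}$, then $\bsy{V}=\bsy{E}\bsy{U}$ for some symmetric $\bsy{E}$ with $\|\bsy{E}\|_{2\to2}\le\eta$.
\end{lem}
\begin{proof}
Rescale so that $\eta=1$. Put $\bsy{M}=(\bsy{U}+\bsy{V})/2$ and $\bsy{G}=\bsy{M}^\T\bsy{U}$. Then $\bsy{G}$ is symmetric and
\[
\bsy{G}-\bsy{M}^\T\bsy{M}=(\bsy{U}^\T\bsy{U}-\bsy{V}^\T\bsy{V})/4\succeq\bsy{0}.
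\]
Hence $\ker\bsy{G}\subseteq\ker\bsy{M}$ and $\|\bsy{M}(\bsy{G}^+)^{1/2}\|_{2\to2}\le1$. The matrix $\bsy{Q}=\bsy{M}\bsy{G}^+\bsy{M}^\T$ therefore satisfies $\bsy{0}\preceq\bsy{Q}\preceq\bsy{I}$ and $\bsy{Q}\bsy{U}=\bsy{M}$. Take $\bsy{E}=2\bsy{Q}-\bsy{I}$.
\end{proof}

\subsection{The exact bound}

Define
\[
T_p(\bsy{W},\delta):=\min_{\bsy{A}\in\cA_\delta}\|\bsy{A}\bsy{W}\|_{\infty,p}.
\]
This is a convex program, and a semidefinite program for $p\in\{1,2,\infty\}$. The choice $\bsy{A}=(1-\delta)\bsy{I}$ gives
\begin{equation}\label{eq:upper}
T_p(\bsy{W},\delta)\le(1-\delta)\|\bsy{W}\|_{\infty,p}.
\end{equation}
By Lemma~\ref{lem:krein}, we also have $T_p(\bsy{W},\delta)\le\|\bsy{C}\|_{\infty,p}$ for every $\bsy{C}$ such that
\begin{equation}\label{eq:feasible}
\bsy{W}^\T\bsy{C}\text{ is symmetric}\qquad\text{and}\qquad(\bsy{W}-\bsy{C})^\T(\bsy{W}-\bsy{C})\preceq\delta^2\bsy{W}^\T\bsy{W}.
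\end{equation}

\begin{thm}\label{thm:exact}
Under \eqref{eq:H},
\begin{equation}\label{eq:dual}
\tau_p^{(t)}\ge T_p(\bsy{W},\delta)=\max_{\sum_j\|\bsy{z}_j\|_q\le1}\Big\{\tr(\bsy{Z}^\T\bsy{W})-\frac{\delta}{2}\|\bsy{Z}\bsy{W}^\T+\bsy{W}\bsy{Z}^\T\|_*\Big\}.
\end{equation}
Conversely, let $\bsy{X}$ be any signal, let $0\le t<|\cS|$, and let $\mathcal{I}$ index $t$ rows of $\bsy{X}$ of largest $\ell_p$-norm, with ties broken arbitrarily. There is a matrix $\bsy{\Phi}$ with $\delta_{|\cS|}=\delta$ for which $p$-SOMP produces $\cS_t=\mathcal{I}$ and $\tau_p^{(t)}=T_p(\bsy{X}^{\cS\setminus\mathcal{I}},\delta)$.
\end{thm}
\begin{proof}
The inequality is Lemma~\ref{lem:reduction}. The norm $\|\bsy{A}\bsy{W}\|_{\infty,p}$ is the maximum of the bilinear form $\tr(\bsy{Z}^\T\bsy{A}\bsy{W})$ over the matrices $\bsy{Z}$ in \eqref{eq:dual}. Both constraint sets are convex and compact, so the minimax theorem lets us minimize over $\bsy{A}=\bsy{I}+\bsy{E}$ first. With $\bsy{M}=(\bsy{Z}\bsy{W}^\T+\bsy{W}\bsy{Z}^\T)/2$, we have $\tr(\bsy{Z}^\T\bsy{E}\bsy{W})=\tr(\bsy{E}\bsy{M})$. Its minimum is $-\delta\|\bsy{M}\|_*$, attained at $\bsy{E}=-\delta\,\mathrm{sign}(\bsy{M})$, where the sign acts on the eigenvalues. This proves \eqref{eq:dual}.

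For the converse, put $\cJ=\cS\setminus\mathcal{I}$ and let $\bsy{A}$ attain $T_p(\bsy{X}^{\cJ},\delta)$. We have $\|\bsy{A}-\bsy{I}\|_{2\to2}=\delta$, since otherwise a slightly smaller multiple of $\bsy{A}$ would do better. Let $\bsy{\Phi}$ be the $n\times n$ identity with its $\cJ\times\cJ$ block replaced by $\bsy{A}^{1/2}$. Then $\delta_{|\cS|}=\delta$. As long as all selected indices lie in $\mathcal{I}$, the metrics are as follows. An unselected index of $\mathcal{I}$ has metric equal to its row norm, which is at least $\|\bsy{X}^{\cJ}\|_{\infty,p}$. The largest metric on $\cJ$ is $T_p(\bsy{X}^{\cJ},\delta)$, which is strictly smaller by \eqref{eq:upper}. All other metrics vanish. The first $t$ iterations thus select $\mathcal{I}$, and the claim follows.
\end{proof}

Any $\bsy{W}$ with nonzero rows can be completed by $t$ larger rows. Hence \emph{no valid bound depending only on $\bsy{W}$, $\delta$ and $t$ exceeds $T_p$ at any signal.} The extremal matrix can be made wide by taking its direct sum with a wide matrix of RIC at most $\delta$ and padding $\bsy{X}$ with zero rows.

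\subsection{An explicit bound}

Order the rows of $\bsy{W}$ so that the numbers $a_j:=\|\bsy{w}_j\|_p$ satisfy $a_1\ge\dots\ge a_d>0$. We call $\bsy{a}$ the \emph{profile} of $\bsy{W}$. Put $\gamma:=1-\delta^2$. For $\tau\ge0$, split each $a_j$ as $u_j+e_j$, where
\[
u_j(\tau):=\min\{a_j,\tau/\gamma\},\qquad e_j(\tau):=(a_j-\tau/\gamma)_+,
\]
and define
\[
\beta_\tau(u):=\delta^2u^2-(u-\tau)_+^2,\qquad B(\tau):=\frac1\gamma\sum_{j=1}^d\beta_\tau\big(u_j(\tau)\big).
\]
On $[0,\tau/\gamma]$, the function $\beta_\tau$ increases strictly from $0$ to $\delta^2\tau^2/\gamma$. It is also nondecreasing in $\tau$. Thus $B$ is continuous, nonnegative and nondecreasing. For $\kappa\ge1$, let $\Lambda_\kappa(\bsy{a},\delta)$ be the smallest $\tau\ge0$ such that
\begin{equation}\label{eq:Lambda}
\max\Big\{e_1(\tau)^2,\ \frac1\kappa\sum_{j=1}^de_j(\tau)^2\Big\}\le B(\tau).
\end{equation}
The left-hand side is continuous and nonincreasing, and it vanishes at $\tau=\gamma a_1$. Therefore $0<\Lambda_\kappa\le\gamma a_1$, and $\Lambda_\kappa$ is found by solving a scalar piecewise quadratic equation. It is nonincreasing in $\kappa$. Since $\beta_\tau(a_j)=\beta_\tau(u_j)-\gamma e_j^2$, the case $\kappa=1$ simplifies to
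\begin{equation}\label{eq:Lambda1}
\Lambda_1(\bsy{a},\delta)=\min\Big\{\tau\ge0:\ \sum_j(a_j-\tau)_+^2\le\delta^2\sum_ja_j^2\Big\}.
\end{equation}

\begin{thm}\label{thm:explicit}
Assume \eqref{eq:H} and $\rank\bsy{W}\le r$. Let $\kappa=r^{|2/p-1|}$, so that $\kappa=r$ for SOMP and $\kappa=1$ for $2$-SOMP. Then
\[
\tau_p^{(t)}\ge T_p(\bsy{W},\delta)\ge\Lambda_\kappa(\bsy{a},\delta).
\]
\end{thm}
\begin{proof}
Let $\bsy{A}\in\cA_\delta$, $\bsy{C}=\bsy{A}\bsy{W}$ and $\tau=\|\bsy{C}\|_{\infty,p}$. We show that $\tau$ satisfies \eqref{eq:Lambda}. The rows of $\bsy{C}$ lie in the row space $\mathcal{V}$ of $\bsy{W}$. Consider any seminorm of the form $|\bsy{x}|=\|\bsy{G}\bsy{x}\|_2$ such that $|\bsy{x}|\le\|\bsy{x}\|_p$ on $\mathcal{V}$, and put
\[
\Delta_j:=|\bsy{w}_j-\bsy{c}_j|^2-\delta^2|\bsy{w}_j|^2 .
\]
The inequality $\|(\bsy{A}-\bsy{I})\bsy{W}\bsy{G}^\T\|_{\mathrm F}\le\delta\|\bsy{W}\bsy{G}^\T\|_{\mathrm F}$ says that $\sum_j\Delta_j\le0$.

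We bound $\Delta_j$ from below differently for small and large rows. If $a_j\le\tau/\gamma$, then $|\bsy{c}_j|\le\tau$, $|\bsy{w}_j|\le a_j$ and the monotonicity of $\beta_\tau$ give
\[
\Delta_j\ge-\beta_\tau(|\bsy{w}_j|)\ge-\beta_\tau(u_j).
\]
If $a_j>\tau/\gamma$, put $\bsy{y}_j:=\bsy{w}_j-\bsy{c}_j/\gamma$ and complete the square:
\begin{equation}\label{eq:square}
\Delta_j=\gamma|\bsy{y}_j|^2-\frac{\delta^2}{\gamma}|\bsy{c}_j|^2\ge\gamma|\bsy{y}_j|^2-\beta_\tau(u_j).
\end{equation}
Summing over all rows yields
\begin{equation}\label{eq:budget}
\sum_{j:\,e_j>0}|\bsy{y}_j|^2\le B(\tau).
\end{equation}
Moreover, $\|\bsy{y}_j\|_p\ge e_j$ for these $j$, by the triangle inequality.

We apply \eqref{eq:budget} to two seminorms. If $e_1>0$, choose $\bsy{z}$ with $\|\bsy{z}\|_q=1$ and $\langle\bsy{z},\bsy{y}_1\rangle=\|\bsy{y}_1\|_p$. The seminorm $|\langle\bsy{z},\cdot\rangle|$ gives $e_1^2\le B(\tau)$. This inequality is trivial if $e_1=0$.

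Next, every subspace of $(\R^K,\|\cdot\|_p)$ of dimension at most $r$ carries a Euclidean norm with
\[
|\bsy{x}|\le\|\bsy{x}\|_p\le r^{|1/p-1/2|}\,|\bsy{x}|.
\]
This is John's theorem \cite{john} for $p\in\{1,\infty\}$ and Lewis's theorem \cite{lewis} for $1<p<\infty$. With this norm on $\mathcal{V}$, we have $|\bsy{y}_j|^2\ge e_j^2/\kappa$, and \eqref{eq:budget} gives $\sum_je_j^2\le\kappa B(\tau)$.
\end{proof}

Theorem~\ref{thm:explicit} contains a two-parameter family of closed-form bounds. Write
\[
\rho_h:=\Big(\frac1h\sum_{j\le h}a_j^2\Big)^{1/2},\qquad \|\bsy{a}_{>\ell}\|_2:=\Big(\sum_{j>\ell}a_j^2\Big)^{1/2},\qquad\theta_h:=\delta\sqrt{\min\{1,\kappa/h\}}.
\]

\begin{cor}\label{cor:closed}
Under the assumptions of Theorem~\ref{thm:explicit}, for all $1\le h\le d$ and $0\le\ell\le d$,
\begin{equation}\label{eq:closed}
\tau_p^{(t)}\ge\Lambda_\kappa(\bsy{a},\delta)\ge\frac{(1-\delta^2)\rho_h-\theta_h\sqrt{1-\delta^2}\,\|\bsy{a}_{>\ell}\|_2}{1+\theta_h\sqrt\ell}.
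\end{equation}
\end{cor}
\begin{proof}
Let $\tau=\Lambda_\kappa$. Use $\beta_\tau(u_j)\le\delta^2\tau^2/\gamma$ for $j\le\ell$ and $\beta_\tau(u_j)\le\delta^2a_j^2$ for $j>\ell$. This gives
\[
\sqrt{B(\tau)}\le\delta\big(\sqrt\ell\,\tau/\gamma+\|\bsy{a}_{>\ell}\|_2/\sqrt\gamma\big).
\]
The triangle inequality and \eqref{eq:Lambda} give
\[
\sqrt h\,(\rho_h-\tau/\gamma)\le\Big(\sum_{j\le h}e_j^2\Big)^{1/2}\le\sqrt{\min\{h,\kappa\}\,B(\tau)}.
\]
Combine the two estimates and solve for $\tau$.
\end{proof}

For $p=1$, the choice $(h,\ell)=(1,d)$ is \eqref{eq:old1}. A smaller $\ell$ counts weak rows by their energy instead of their number. A larger $h$ uses the fact that, at low rank, the measurement matrix cannot attenuate many strong rows as much as it can attenuate one.

\subsection{Optimality of the explicit bound}

For $1\le r\le K$, let $T^\star(\bsy{a},r,\delta)$ be the infimum of $T_1(\bsy{W},\delta)$ over all $\bsy{W}\in\R^{d\times K}$ with $\ell_1$-profile $\bsy{a}$ and rank at most $r$. By Theorem~\ref{thm:exact}, this is the best bound for SOMP that these data allow. Put $N_r:=r$ if $r$ is a power of $4$, and $N_r:=r\,2^{\lceil\log_2r\rceil}$ otherwise. In both cases $N_r<2r^2$.

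\begin{thm}\label{thm:optimal}
Let $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $\rank\bsy{W}=1$, and in particular for OMP, then $T_p(\bsy{W},\delta)=\Lambda_1(\bsy{a},\delta)$. Consequently, for every $K$, $\Lambda_1$ is the best bound for $2$-SOMP that depends only on $\bsy{a}$ and $\delta$.
\item[(b)] If each value in $\bsy{a}$ occurs a multiple of $N_r$ times, then $T^\star(\bsy{a},r,\delta)=\Lambda_r(\bsy{a},\delta)$, and the infimum is attained.
\item[(c)] For every profile and every $r\le K$,
\[
\Lambda_r(\bsy{a},\delta)\le T^\star(\bsy{a},r,\delta)\le\Lambda_r(\bsy{a},\delta/27).
\]
\end{enumerate}
\end{thm}
\begin{proof}
All lower bounds follow from Theorem~\ref{thm:explicit}. Matrices constructed below with fewer than $K$ columns are padded with zero columns.

\medskip\noindent\emph{(a)} Write $\bsy{W}=\bsy{x}\bsy{z}^\T$ with $\|\bsy{z}\|_p=1$, so that $|x_j|=a_j$. Let $\tilde{\bsy{x}}$ be obtained by clipping the entries of $\bsy{x}$ to $[-\Lambda_1,\Lambda_1]$. By \eqref{eq:Lambda1}, $\|\bsy{x}-\tilde{\bsy{x}}\|_2\le\delta\|\bsy{x}\|_2$. Hence $\bsy{C}=\tilde{\bsy{x}}\bsy{z}^\T$ satisfies \eqref{eq:feasible}, and $\|\bsy{C}\|_{\infty,p}\le\Lambda_1$. The second claim follows because every profile is that of a rank-one matrix.

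\medskip\noindent\emph{(b)} Let $N=N_r$. We first find pairs $(g_i,\bsy{\sigma}_i)\in[r]\times\{\pm1\}^r$, $i\in[N]$, such that
\begin{equation}\label{eq:design}
\langle\bsy{\sigma}_i,\eps_{g_i}\rangle=1,\qquad\sum_i\eps_{g_i}\eps_{g_i}^\T=\frac Nr\bsy{I},\qquad\sum_i\bsy{\sigma}_i\bsy{\sigma}_i^\T=N\bsy{I},\qquad\sum_i\bsy{\sigma}_i\eps_{g_i}^\T\text{ is symmetric}.
\end{equation}
If $r=4^k$, the $k$th Kronecker power of $2\bsy{I}_4-\bsy{1}\bsy{1}^\T$ is a symmetric Hadamard matrix with unit diagonal. Take its $i$th row as $\bsy{\sigma}_i$, and $g_i=i$. Otherwise, let $\bsy{H}$ consist of $r$ columns of a Hadamard matrix of order $N/r$, which is a power of two. Take the pairs $(g,h_g\bsy{h})$, where $g$ runs over $[r]$ and $\bsy{h}$ over the rows of $\bsy{H}$. Then \eqref{eq:design} follows from $\bsy{H}^\T\bsy{H}=(N/r)\bsy{I}$; the last sum equals $(N/r)\bsy{I}$.

Let $\tau=\Lambda_r(\bsy{a},\delta)$ and divide the profile into blocks of $N$ equal values. For a block with value $a=u+e$, define the rows
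\[
\bsy{w}_i=u\,\eps_{g_i}+\frac er\,\bsy{\sigma}_i,\qquad\bsy{c}_i=\min\{a,\tau\}\,\eps_{g_i}\qquad(i\in[N]).
\]
By \eqref{eq:design}, $\|\bsy{w}_i\|_1=a$ and $\bsy{W}^\T\bsy{C}$ is symmetric. Furthermore,
\[
(\bsy{w}_i-\bsy{c}_i)(\bsy{w}_i-\bsy{c}_i)^\T-\delta^2\bsy{w}_i\bsy{w}_i^\T=\frac{\gamma e^2}{r^2}\bsy{\sigma}_i\bsy{\sigma}_i^\T-\beta_\tau(u)\,\eps_{g_i}\eps_{g_i}^\T .
\]
For $e=0$, this is the definition of $\beta_\tau$. For $e>0$, it is the completed square of \eqref{eq:square}, since $\bsy{w}_i-\bsy{c}_i/\gamma=e\bsy{\sigma}_i/r$. Summing over all rows of all blocks gives
\[
(\bsy{W}-\bsy{C})^\T(\bsy{W}-\bsy{C})-\delta^2\bsy{W}^\T\bsy{W}=\frac\gamma r\Big(\frac1r\sum_{j=1}^de_j^2-B(\tau)\Big)\bsy{I}\preceq\bsy{0}.
\]
So \eqref{eq:feasible} holds, and $T_1(\bsy{W},\delta)\le\|\bsy{C}\|_{\infty,1}\le\tau$.

\medskip\noindent\emph{(c) Step 1: reduction.} Put $\delta'=\delta/27$, $\gamma'=1-\delta'^2$, $\eta=\delta'/(1-\delta')$ and $\tau=\Lambda_r(\bsy{a},\delta')$. In this part, $e_j$ and $B$ are computed with $\delta'$. Let
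\[
b_j=\min\{a_j,\tau\},\qquad f_j=a_j-b_j,\qquad L=\|\bsy{b}\|_2,\qquad\nu=\min\{r,L^2/\tau^2\}.
\]
We have $\sqrt{B(\tau)}\le\delta'L/\gamma'$ and $f_j\le e_j+\delta'^2b_j/\gamma'$. Since $(\delta'+\delta'^2)/\gamma'=\eta$, condition \eqref{eq:Lambda} gives $f_1\le\eta L$ and $\|\bsy{f}\|_2\le\sqrt r\,\eta L$. At most $L^2/\tau^2$ of the $f_j$ are nonzero, so
\begin{equation}\label{eq:f}
\max_jf_j\le\eta L,\qquad\|\bsy{f}\|_2^2\le\nu\,\eta^2L^2.
\end{equation}
It suffices to construct $\bsy{C}$ and $\bsy{V}$, with at most $r$ columns, such that
\begin{equation}\label{eq:goal}
\|\bsy{c}_j\|_1=b_j,\qquad\|\bsy{c}_j+\bsy{v}_j\|_1=a_j,\qquad\bsy{C}^\T\bsy{V}\text{ is symmetric},\qquad\bsy{V}^\T\bsy{V}\preceq(13\eta)^2\bsy{C}^\T\bsy{C}.
\end{equation}
Indeed, Lemma~\ref{lem:krein} then gives $\bsy{W}:=\bsy{C}+\bsy{V}=(\bsy{I}+\bsy{E})\bsy{C}$ with $\bsy{E}$ symmetric and $\|\bsy{E}\|_{2\to2}\le13\eta<1/2$. The matrix $\bsy{A}=(\bsy{I}+\bsy{E})^{-1}$ satisfies $\bsy{A}\bsy{W}=\bsy{C}$ and
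\[
\|\bsy{A}-\bsy{I}\|_{2\to2}\le\frac{13\eta}{1-13\eta}=\frac{13\delta}{27-14\delta}\le\delta,
\]
so that $T_1(\bsy{W},\delta)\le\tau$.

If $\nu\le169$, the single columns $\bsy{C}=\bsy{b}$ and $\bsy{V}=\bsy{f}$ satisfy \eqref{eq:goal}. Assume now that $\nu>169$. We use $k$ columns, where $k$ is the largest power of two not exceeding $\nu/4$. Thus
\[
32\le k\le r,\qquad \nu<8k,\qquad k\tau^2\le L^2/4.
\]

\emph{Step 2: two balanced assignments.} Suppose that items of weight at most $\omega$ and total weight $\Omega$ are placed one by one into the currently lightest of $k$ bins. Any two loads then differ by at most $\omega$. Hence every load lies between $(\Omega-(k-1)\omega)/k$ and $\Omega/k+\omega$.

Group the indices with $f_j>0$ into pairs $(j,j')$ with $f_j\ge f_{j'}$. If one index $j$ is left over, treat it as a pair whose second row is absent, with $f_{j'}=0$. Call an index an \emph{anchor} if it is not the first member of a pair. There are at most $(L^2/\tau^2+1)/2$ pairs, so the weights $b_j^2\le\tau^2$ of the anchors add up to at least $(L^2-\tau^2)/2$. We can therefore assign to each anchor a column $g(j)\in[k]$ so that every column has load at least $(L^2/2-k\tau^2)/k\ge L^2/(4k)$. Set $\bsy{c}_j=b_j\eps_{g(j)}$ for all anchors. However the other rows are defined, we have
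\begin{equation}\label{eq:Clower}
\bsy{C}^\T\bsy{C}\succeq\frac{L^2}{4k}\bsy{I}.
\end{equation}

Next, distribute the pairs, with weights $f_j^2+f_{j'}^2$, among the $k$ rows of a Hadamard matrix of order $k$. By \eqref{eq:f}, each weight is at most $2\eta^2L^2$ and the total is at most $8k\eta^2L^2$. Every Hadamard row thus receives a load of at most $10\eta^2L^2$.

\emph{Step 3: the remaining rows.} Set $\bsy{v}_j=\bsy{0}$ if $f_j=0$. For a pair $(j,j')$, let $g=g(j')$, or $g=1$ if the second row is absent. Let $\bsy{\sigma}$ be the Hadamard row of the pair, with its sign chosen so that $\sigma_g=1$. The vector $\bsy{z}=(\bsy{\sigma}-\eps_g)/(k-1)$ satisfies $\|\bsy{z}\|_1=1$ and $z_g=0$. With $\lambda=f_{j'}/f_j\in[0,1]$, define
\[
\bsy{c}_j=\tau\big(\lambda\eps_g+(1-\lambda)\bsy{z}\big),\qquad\bsy{v}_j=f_j\bsy{z},\qquad\bsy{v}_{j'}=-f_{j'}\bsy{z},
\]
and recall that $\bsy{c}_{j'}=\tau\eps_g$. The two norm conditions in \eqref{eq:goal} hold because $\eps_g$ and $\bsy{z}$ have disjoint supports. The contribution of the pair to $\bsy{C}^\T\bsy{V}$ is
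\[
\bsy{c}_j\bsy{v}_j^\T+\bsy{c}_{j'}\bsy{v}_{j'}^\T=\tau(1-\lambda)f_j\,\bsy{z}\bsy{z}^\T,
\]
which is symmetric.

Finally, each nonzero row of $(k-1)\bsy{V}$ has the form $\pm f_j(\bsy{\sigma}-\eps_g)$. Orthogonality of the Hadamard rows, the bound on their loads, and \eqref{eq:f} give, for every $\bsy{x}\in\R^k$,
\[
(k-1)\|\bsy{V}\bsy{x}\|_2\le\sqrt{10k}\,\eta L\|\bsy{x}\|_2+\|\bsy{f}\|_2\|\bsy{x}\|_2\le(\sqrt{10}+\sqrt8)\sqrt k\,\eta L\|\bsy{x}\|_2 .
\]
Since $\sqrt{10}+\sqrt8<6$, \eqref{eq:Clower} yields $\|\bsy{V}\bsy{x}\|_2\le\frac{12k}{k-1}\eta\|\bsy{C}\bsy{x}\|_2\le13\eta\|\bsy{C}\bsy{x}\|_2$. This proves \eqref{eq:goal}.
\end{proof}

The constant $27$ has not been optimized, and we do not claim that $T^\star=\Lambda_r$ for all profiles. The result announced in Section~\ref{sec:noisy} only needs part (b), and so involves no such loss.

\begin{cor}\label{cor:psi}
If $\delta_{|\cS|}\le\delta$ and $\rank\bsy{X}\le r$, then \eqref{eq:psi} holds with
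\[
\psi=\frac{1-\delta^2}{1+\delta\sqrt r}.
\]
For every $\delta\in(0,1)$, $1\le r\le K$ and $|\cS|\ge N_r$, no larger constant is valid.
\end{cor}
\begin{proof}
Corollary~\ref{cor:closed} with $p=1$ and $h=\ell=d$ gives $\tau_1^{(t)}\ge\psi\rho_d\ge\psi a_d$.

For optimality, take $d=N_r$ and $\bsy{a}=\bsy{1}$. For $\tau\le\gamma$, condition \eqref{eq:Lambda} becomes $1-\tau/\gamma\le\delta\sqrt r\,\tau/\gamma$, so $\Lambda_r=\psi$. Complete the matrix $\bsy{W}$ of Theorem~\ref{thm:optimal}(b) with $t=|\cS|-N_r$ rows equal to $\eps_1^\T$. The resulting signal has rank at most $r$, and all its nonzero rows have $\ell_1$-norm $1$. Theorem~\ref{thm:exact} provides a run of SOMP with $\tau_1^{(t)}=\psi$.
\end{proof}

Many analyses assume unit-norm atoms. This assumption does not lead to a better $\psi$.

\begin{rem}\label{rem:unit}
If $\bsy{W}$ consists of two stacked copies of a matrix $\bsy{W}_0$, then $T_p(\bsy{W},\delta)=T_p(\bsy{W}_0,\delta)$, and the extremal matrix of Theorem~\ref{thm:exact} can be chosen with unit-norm atoms. In particular, Corollary~\ref{cor:psi} is optimal for unit-norm atoms whenever $|\cS|\ge2N_r$.
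\end{rem}
\begin{proof}
Let $\bsy{U}=(\bsy{I},\bsy{I})^\T/\sqrt2$. If $\bsy{A}$ is admissible for $\bsy{W}$, then $\bsy{U}^\T\bsy{A}\bsy{U}$ is admissible for $\bsy{W}_0$, and $\bsy{U}^\T\bsy{A}\bsy{U}\bsy{W}_0$ is the average of the two halves of $\bsy{A}\bsy{W}$. Hence $T_p(\bsy{W}_0,\delta)\le T_p(\bsy{W},\delta)$. Conversely, if $\bsy{I}+\bsy{E}$ is optimal for $\bsy{W}_0$, then
\[
\bsy{A}=\begin{pmatrix}\bsy{I}&\bsy{E}\\ \bsy{E}&\bsy{I}\end{pmatrix}\in\cA_\delta
\]
attains the same value for $\bsy{W}$. Its diagonal entries equal $1$, so $\bsy{A}^{1/2}$ has unit-norm columns.
\end{proof}

\section{Related work}\label{sec:related}

The closest earlier results are the two bounds compared in \cite{determe}, neither of which dominates the other. One is \eqref{eq:old1}, whose proof builds on \cite{gribonval}. The other is due to Cai and Wang \cite{cai} for OMP and to Wang \textit{et al.} \cite{wang} for $2$-SOMP. Both are instances of Corollary~\ref{cor:closed}.

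\begin{thm}[\cite{determe,cai,wang}]\label{thm:old}
If $\cS_t\subsetneq\cS$ and $\delta_{|\cS|}\le\delta$, then \eqref{eq:old1} holds, and
\begin{equation}\label{eq:old2}
\tau_1^{(t)}\ge\tau_2^{(t)}\ge(1-\delta)\frac{\|\bsy{W}\|_{\mathrm F}}{\sqrt d}.
\end{equation}
\end{thm}
\begin{proof}
In \eqref{eq:closed}, take $(p,h,\ell)=(1,1,d)$ for \eqref{eq:old1}. For \eqref{eq:old2}, take $(p,h,\ell)=(2,d,d)$ and use $\|\cdot\|_1\ge\|\cdot\|_2$.
\end{proof}

Thus the larger of the two values given by Theorem~\ref{thm:explicit} for $p=1$ and $p=2$ dominates both bounds.

For OMP, several analyses exploit the shape of the signal. Davenport and Wakin \cite{davenport} compare each correlation with the corresponding coefficient, and Zhang \cite{zhang} separates the large coefficients from a tail. The analysis of Wen, Zhang and Yu \cite{wenSignal} is driven by the ratio of the $\ell_1$- and $\ell_2$-norms of the remaining coefficients. The MMV form of the underlying H\"older estimate is
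\begin{equation}\label{eq:old3}
\tau_p^{(t)}\ge(1-\delta)\frac{\|\bsy{W}\|_{\mathrm F}^2}{\sum_j\|\bsy{w}_j\|_q},
\end{equation}
which follows from \eqref{eq:dual} with $\bsy{Z}$ proportional to $\bsy{W}$.

When $K=1$, the lower bound \eqref{eq:Lambda1} follows at once from the standard inequality $\|(\bsy{A}-\bsy{I})\bsy{x}\|_2\le\delta\|\bsy{x}\|_2$. What Theorem~\ref{thm:optimal}(a) adds is that no estimate in terms of $\delta$ and the remaining coefficients can exceed it. The $\ell_1$ metric with $K>1$ is harder, because it is not Euclidean. There the dependence on the rank and the matching constructions are, to our knowledge, new.

The idea of finding worst-case RIP instances by convex optimization over the Gram matrix was used for low-rank matrix recovery in \cite{zsl}. The margin between correct and incorrect atoms, studied for example in \cite{wenSharp}, is a different quantity and is not addressed here.

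\section{Comparison with related works \& Discussions}\label{sec:compare}

In this section, $p=1$ and $\cS_t\subsetneq\cS$. By \eqref{eq:upper}, no bound can exceed \eqref{eq:old1} by more than the factor
\begin{equation}\label{eq:gain}
\frac{1+\delta\sqrt d}{1+\delta}.
\end{equation}
This factor is below $2$ when $\delta\sqrt d\le1$, and it grows like $\sqrt d$ when $\delta$ is fixed. The first two cases show that the whole factor can be gained.

\subsection{Case 1: One dominant row}

With $h=\ell=1$, Corollary~\ref{cor:closed} gives
\[
\tau_1^{(t)}\ge(1-\delta)a_1-\delta\sqrt{\frac{1-\delta}{1+\delta}}\;\|\bsy{a}_{>1}\|_2 .
\]
As $\|\bsy{a}_{>1}\|_2/a_1\to0$, the ratio of this bound to \eqref{eq:old1} tends to \eqref{eq:gain}. Both bounds of Theorem~\ref{thm:old} decay like $d^{-1/2}$ when negligible rows are added to the signal, whereas this one is essentially unchanged.

\subsection{Case 2: Entries of equal magnitude}

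Let $|W_{j,k}|=\mu$ for all $j,k$. The choice $\bsy{Z}=\bsy{W}/(d\mu)$ in \eqref{eq:dual} matches \eqref{eq:upper}, so that
\[
T_1(\bsy{W},\delta)=(1-\delta)K\mu
\]
for every sign pattern. This exceeds \eqref{eq:old1} by the factor \eqref{eq:gain} and \eqref{eq:old2} by the factor $\sqrt K$. For rank $r>1$, it also exceeds $\Lambda_r=\gamma K\mu/(1+\delta\sqrt r)$, so Theorem~\ref{thm:exact} can use information that the profile and the rank do not carry.

\subsection{Case 3: Rows of equal norm}

If $a_j=\mu$ for all $j$ and $\rank\bsy{W}=r$, the explicit bound exceeds \eqref{eq:old1} by the factor $(1+\delta\sqrt d)/(1+\delta\sqrt r)$. For instance, let $r$ be fixed, $\delta=1/\sqrt d$ and $d\to\infty$. Then \eqref{eq:old1} tends to $\mu/2$, while the new bound tends to $\mu$, the value for orthonormal atoms.

The next example separates Theorem~\ref{thm:explicit} from all the estimates of Section~\ref{sec:related} at once. We include the bounds obtained by applying an OMP estimate to a combination $\bsy{W}\bsy{x}$ of the columns. These are valid for $\|\bsy{x}\|_\infty\le1$, because $\|\bsy{A}\bsy{W}\|_{\infty,1}\ge\|\bsy{A}\bsy{W}\bsy{x}\|_\infty$, and none of them exceeds $T_1(\bsy{W}\bsy{x},\delta)$.

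\begin{rem}
Let $K\ge3$ and $\delta=K^{-1/2}$. Let the rows of $\bsy{W}$ be the vectors $\sqrt K\eps_g+\bsy{\sigma}$, for all $g\in[K]$ and $\bsy{\sigma}\in\{\pm1\}^K$ with $\sigma_g=1$. Then $\Lambda_K(\bsy{a},\delta)\ge K/2$. In contrast, the bounds \eqref{eq:old1}, \eqref{eq:old2} and \eqref{eq:old3} are $O(\sqrt K)$, and $T_1(\bsy{W}\bsy{x},\delta)=O(\sqrt{K\log K})$ uniformly over $\|\bsy{x}\|_\infty\le1$.
\end{rem}
\begin{proof}
There are $d=K2^{K-1}$ rows. Each has $\ell_1$-norm $K+\sqrt K$, squared $\ell_2$-norm $2K+2\sqrt K$, and $\ell_\infty$-norm $\sqrt K+1$. Substitution gives the three $O(\sqrt K)$ estimates. Corollary~\ref{cor:closed} with $h=\ell=d$ gives $\Lambda_K\ge(1-1/K)(K+\sqrt K)/2\ge K/2$.

Let $\bsy{x}\ne\bsy{0}$ and $s=\|\bsy{x}\|_2\le\sqrt K$. A uniformly chosen entry of $\bsy{W}\bsy{x}$ equals $\xi=(\sqrt K+1)x_g+\zeta$, where $\zeta=\sum_{k\ne g}\sigma_kx_k$. Conditioning on $g$ shows that $\mathbb{E}\xi^2\ge s^2$, and Hoeffding's inequality gives $\mathbb{P}(|\zeta|>y)\le2\exp(-y^2/(2s^2))$. For $y=\sqrt{2K\ln(4K)}$,
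\[
\mathbb{E}(|\zeta|-y)_+^2=\int_0^\infty2z\,\mathbb{P}(|\zeta|>y+z)\,dz\le4s^2\exp\Big(-\frac{y^2}{2s^2}\Big)\le\frac{s^2}{K}\le\delta^2\,\mathbb{E}\xi^2 .
\]
Clipping $\bsy{W}\bsy{x}$ at the level $\sqrt K+1+y$ therefore moves it by at most $\delta\|\bsy{W}\bsy{x}\|_2$. By \eqref{eq:feasible}, $T_1(\bsy{W}\bsy{x},\delta)\le\sqrt K+1+y$.
\end{proof}

\subsection{Case 4: Equality with the earlier bound}

It remains to identify the profiles on which Theorem~\ref{thm:explicit} gains nothing over \eqref{eq:old1}. Put $s_0:=a_1/(1+\delta\sqrt d)$, so that the right-hand side of \eqref{eq:old1} is $\gamma s_0$.

\begin{rem}
We have $\Lambda_r(\bsy{a},\delta)=\gamma s_0$ if and only if $a_d\ge s_0$ and $\sum_j(a_j-s_0)^2\le r(a_1-s_0)^2$. For OMP, the new bound is therefore strictly larger than \eqref{eq:old1} unless $\bsy{a}$ is proportional to $(1+\delta\sqrt d,1,\dots,1)$, in which case both bounds are exact.
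\end{rem}
\begin{proof}
By Corollary~\ref{cor:closed}, $\Lambda_r\ge\gamma s_0$, so equality holds exactly when \eqref{eq:Lambda} holds at $\tau=\gamma s_0$. At this point, $B(\tau)\le d\delta^2s_0^2=e_1^2$, with equality if and only if every $u_j$ equals $s_0$, that is, $a_d\ge s_0$. In that case, the remaining condition in \eqref{eq:Lambda} is the stated inequality. For $r=1$, it forces $a_2=\dots=a_d=s_0$. Exactness follows from Theorem~\ref{thm:optimal}(a).
\end{proof}

\end{document}
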